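\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{On deciding the Hausdorff moment property and absolute monotonicity of elementary functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\HH{\mathcal H}
\newcommand\C{\mathbb C}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\DD{\mathbb D}
\newcommand\la{\lambda}
\newcommand\de{\delta}
\newcommand\ep\varepsilon
\newcommand\be\beta
\newcommand\si\sigma
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand\Log{\operatorname{Log}}

\begin{document}
\maketitle

\begin{abstract}
Tops{\o}e's entropy ratio was recently shown to generate a Hausdorff
moment sequence. We ask whether facts of this kind can be established by
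an algorithm. Consider real functions built from the variable and rational
numbers by arithmetic operations, logarithms, and powers. Suppose first
that the exponents are constant, as in Tops{\o}e's ratio. Then, assuming
Schanuel's conjecture, the moment property and operator monotonicity are
decidable, and so is absolute monotonicity when the Maclaurin series has
at most one singular point on its circle of convergence. Now allow a single
layer of variable exponents. Then, unconditionally, the moment property,
operator monotonicity, complete monotonicity, and absolute monotonicity
(with no restriction on singular points) are all undecidable, although no
trigonometric function occurs.
\end{abstract}

Write $S\in\HH$ if, for some finite positive Borel measure $\eta$,
\begin{equation*}
S(s)=\int_{[0,1]}\frac{\eta(dt)}{1-st}\qquad(0\le s<1),
\end{equation*}
that is, if $S$ generates a Hausdorff moment sequence. Such a function is
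\emph{absolutely monotone} on $[0,1)$: it is the sum there of a power
series with nonnegative coefficients. A real function $f$ on $(0,\infty)$
is \emph{completely monotone} if $(-1)^nf^{(n)}\ge0$ for all
$n\in\N:=\{0,1,\ldots\}$. By L\"owner's theorem, it is \emph{operator
monotone} if and only if it has a holomorphic extension to
$\C\setminus(-\infty,0]$ with $\Im f\ge0$ in the open upper half-plane
$\C^+$. See \cite{SSV} for the last two classes.

An \emph{expression} is a finite list $f_1,\ldots,f_m=f$ in which every
entry is the variable $s$, a real parameter $a$, a rational number, or one of
\begin{equation*}
u+v,\qquad uv,\qquad 1/u,\qquad \ln u,\qquad u^v,
\end{equation*}
where $u$ and $v$ are earlier entries. Exponentials are included, since
$e^v=2^{v/\ln2}$. An expression comes with a rational base point
$s_0\in(0,1)$. It is \emph{defined} for a given $a$ if, at $s=s_0$, we have
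$u\ne0$ in each entry $1/u$ and $u>0$ in each entry $\ln u$ or $u^v$.
Only defined expressions will be considered. They determine analytic germs
at $s_0$, and we say that $f$ has one of the four properties above if its
germ is the germ of a function with that property. Removable singularities
therefore do no harm.

Call $f$ a \emph{log-power expression} if none of its exponents $v$
involves $s$. An example is Tops{\o}e's entropy ratio
\begin{equation*}
D(s):=\frac{\ln\bigl(H\bigl(\frac{1-\sqrt s}2\bigr)/\ln2\bigr)}{\ln(1-s)},
\quad\text{where}\quad H(p):=-p\ln p-(1-p)\ln(1-p).
\end{equation*}
Recall that Schanuel's conjecture asserts that, if $z_1,\ldots,z_n\in\C$
are linearly independent over $\mathbb Q$, then
$\mathbb Q(z_1,\ldots,z_n,e^{z_1},\ldots,e^{z_n})$ has transcendence degree
at least $n$.

\begin{theorem}\label{thm:constant}
\textup{(i)} Let a log-power expression $f$ be defined for all $a$ in an
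interval $I$, with its exponents bounded on $I$. Then the set of $a\in I$
for which $f\in\HH$ is a finite union of points and intervals. So is the set
of $a\in I$ for which $f$ is operator monotone.

\textup{(ii)} If Schanuel's conjecture is true, then there is an algorithm
that decides, for every log-power expression $f$ without the parameter,
whether $f\in\HH$ and whether $f$ is operator monotone.

\textup{(iii)} If Schanuel's conjecture is true, then there is also an
algorithm that tests such expressions for absolute monotonicity on $[0,1)$.
Its answers are always correct. It can fail to halt only if $f$ is
absolutely monotone and its Maclaurin series has more than one singular
point on the circle of convergence.
\end{theorem}

For variable exponents, the analogues of (i) and (ii) are false, even if no
power with a variable exponent is nested in another. No conjecture is needed
here.

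\begin{theorem}\label{thm:variable}
For every recursively enumerable set $W\subseteq\N$ there are expressions
$S_1,S_2,S_3,S_4$, defined for all $a\in\N$, such that for each $a\in\N$ the
following are equivalent:
\begin{enumerate}
\item[\textup{(0)}] $a\notin W$;
\item[\textup{(1)}] $S_1\in\HH$;
\item[\textup{(2)}] $S_2$ is operator monotone on $(0,\infty)$;
\item[\textup{(3)}] $S_3$ is completely monotone on $(0,\infty)$;
\item[\textup{(4)}] $S_4$ is absolutely monotone on $[0,1)$.
\end{enumerate}
Each $S_i$ is a rational function of log-power expressions and of powers
$u^v$ in which $u$ and $v$ are log-power expressions not involving $a$.
For every $a\in\N$, each $S_i$ is positive and analytic on the corresponding
interval. In particular, none of the four properties can be decided by an
algorithm for expressions of this form.
\end{theorem}

For instance, there is such an expression that belongs to $\HH$ exactly
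when the integer $a$ is prime. For a log-power expression as in
Theorem~\ref{thm:constant}(i) with $I=[0,\infty)$, the corresponding subset
of $\N$ is finite or has a finite complement.

The convexity of the entropy ratio, as a function of $p$, was Conjecture~6.2
of Tops{\o}e \cite{topsoe01}, and Pinelis \cite[Section~2.2]{pin01} described
an algorithm that would settle it. Twenty-five years later, van de Graaf
\cite{deGraaf} and Pinelis \cite{pin26} proved the stronger fact that
$D\in\HH$. Berg \cite{berg} had settled another conjecture of Tops{\o}e by
means of a Pick function. These proofs are adapted to the function at hand,
and the present note asks how far a general algorithm can go. The
nonnegativity of any one derivative of an expression, on an interval where
all its operations make sense, is decidable under Schanuel's conjecture by
the theorem of Macintyre and Wilkie \cite{MW}. Each of our four properties,
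however, involves infinitely many inequalities.

The results closest to Theorem~\ref{thm:variable} that we know of are those
of Richardson \cite{rich68} and Laczkovich \cite{lacz}, who showed that
inequalities in one variable are undecidable when nested sines are allowed.
Our expressions contain no sines, and in view of \cite{MW} one cannot expect
to reduce those inequalities to real inequalities between expressions.
The undecidability of the positivity of polynomial recursive sequences was
recently proved by Moosbrugger \cite{moos}. The results closest to
Theorem~\ref{thm:constant}(iii) concern sequences that satisfy linear
recurrences with polynomial coefficients \cite{DMM,IS}, which the Maclaurin
coefficients of a log-power expression need not do. The case left open in
(iii) includes rational functions, and thus the long-standing positivity
problem for linear recurrences with constant coefficients \cite{OW}. We do
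not decide complete monotonicity of log-power expressions.

To prove Theorem~\ref{thm:constant}, we show that the analytic continuation
of a log-power expression can be described by a first-order formula.
Holomorphic functions admitting such a description were studied by Peterzil
and Starchenko \cite{PS}, and continuations of logarithmic-exponential germs
at infinity by Kaiser and Speissegger \cite{KS}. To prove
Theorem~\ref{thm:variable}, we place a Diophantine equation at a pair of
nonreal singular points, where a logarithm supplies the number $i\pi$ and
variable powers turn into sines.

\section{A continuation lemma}

Identify $\C$ with $\R^2$. A set or a map is called \emph{definable} if it
can be described by a first-order formula with real variables that uses
$+$, $\cdot$, $<$, real constants, $\exp$, and the restriction of $\sin$ to
$[0,1]$. A \emph{sentence} is such a formula with no free variables and only
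rational constants. We use two known facts.
\begin{enumerate}
\item[(A)] If $X\subseteq\R^p\times\R^q$ is definable, then the number of
connected components of $\{x\colon(b,x)\in X\}$ is finite and bounded
uniformly in $b\in\R^p$. See \cite{vdDM} and \cite[Chapter~3]{vdD}.
\item[(B)] If Schanuel's conjecture is true, then there is an algorithm that
determines whether a given sentence is true. This is due to Macintyre and
Wilkie \cite{MW}; see \cite{mac} for the version with the restricted sine.
\end{enumerate}
Schanuel's conjecture will enter only through (B). By the addition formulas,
the complex exponential is definable on each strip $|\Im z|\le K$. Hence the
principal logarithm $\Log$ is definable on the right half-plane.

\begin{lemma}\label{lem:continuation}
Let $f_1,\ldots,f_m$ and $I$ be as in Theorem~\ref{thm:constant}\textup{(i)}.
For each $a\in I$, the germs $f_1,\ldots,f_m$ extend to holomorphic functions
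$F_1,\ldots,F_m$ on a domain $\Omega$ obtained from $\C$ by removing finitely
many half-lines
\begin{equation}\label{eq:half-line}
\{s_0+\tau(\zeta-s_0)\colon\tau\ge1\},\qquad\zeta\ne s_0.
\end{equation}
For each entry $1/f_i$, $\ln f_i$, or $f_i^v$, the function $F_i$ has no
zeros in $\Omega$. The extension of each entry $\ln f_i$ has a bounded
imaginary part. The maps $(a,z)\mapsto F_j(z)$ are definable.

If there is no parameter and Schanuel's conjecture is true, then formulas
with rational constants defining the $F_j$ can be computed from the
expression.
\end{lemma}

\begin{proof}
We start with $\Omega=\C$ and treat the entries in order, removing half-lines
as we go. The variable, the parameter, constants, sums, and products present
no difficulty. Let $f_j$ be $1/f_i$, $\ln f_i$, or $f_i^v$. Since
$f_i(s_0)\ne0$, the zeros of $F_i$ in the current domain are isolated. By
(A), there are finitely many of them. Remove the half-line
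\eqref{eq:half-line} for each zero $\zeta$. The new domain $\Omega$ is
definable uniformly in $a$ and star-shaped with respect to $s_0$, and $F_i$
has no zeros in it. This takes care of $1/f_i$.

In the other two cases, $\ln f_i$ extends to a holomorphic function $L$ on
$\Omega$. For $z\in\Omega$ and $\tau\in[0,1]$, put
$g(\tau):=F_i(s_0+\tau(z-s_0))$. Call points
$0=\tau_0\le\cdots\le\tau_N=1$ \emph{admissible} if
\begin{equation*}
\Re\frac{g(\tau)}{g(\tau_{\nu-1})}>0
\quad\text{for all $\tau\in[\tau_{\nu-1},\tau_\nu]$ and $\nu=1,\ldots,N$.}
\end{equation*}
For any admissible points,
\begin{equation}\label{eq:L}
L(z)=\ln g(0)+\sum_{\nu=1}^N\Log\frac{g(\tau_\nu)}{g(\tau_{\nu-1})}.
\end{equation}
We claim that a single $N$ serves for all $a$ and $z$. Split
$\C\setminus\{0\}$ into eight half-open sectors of angle $\pi/4$. By (A),
the total number of components of their preimages under $g$ is bounded
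uniformly in $(a,z)$. On the closure of each component, $g$ stays in a closed
sector of angle $\pi/4$. So the endpoints of the components are admissible,
and the claim follows.

With this $N$, formula \eqref{eq:L} shows that $(a,z)\mapsto L(z)$ is
definable and that $|\Im L|\le N\pi/2$. The exponent $v$ is a real definable
function of $a$, with $|v|\le K$ for some integer $K$. Thus $vL$ stays in a
fixed horizontal strip, and the extension $e^{vL}$ of $f_i^v$ is definable
too.

The only data in this construction that cannot be read off from the
expression are the integers $N$ and $K$. If there is no parameter, the
statement that a given $N$ or $K$ is large enough is a sentence. By (B),
these integers can then be found by trial.
\end{proof}

For a fixed $a$, this construction works equally well from any complex
starting point and with any initial branches of the logarithms, provided that
the exponents keep their real values. We use this to bound the growth of
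$F:=F_m$ near the real line.

\begin{lemma}\label{lem:growth}
Fix $a\in I$ and $R\in\R$. There are positive $\ep$, $C$, and $J$ such that
the restriction of $F$ to $\Omega\cap\C^+$ extends holomorphically to a
neighborhood of the set $\{z\colon0<|z-R|\le\ep,\ \Im z\ge0\}$ and satisfies
$|F(z)|\le C|z-R|^{-J}$ on this set.
\end{lemma}

\begin{proof}
We may assume that $F\not\equiv0$, so that $F$ has finitely many zeros.
Those removed half-lines that lie in $\C^+$ are at a positive distance from
$\R$. Hence, for some $\de>0$, the half-disk
$B:=\{z\in\C^+\colon|z-R|<2\de\}$ lies in $\Omega$ and contains no zero
of $F$.

Repeat the construction of Lemma~\ref{lem:continuation} from the point
$z_0:=R+i\de$, starting with the germs of $F_1,\ldots,F_m$ at $z_0$ and
appending one more entry, a logarithm $L$ of $F$. Since $B$ is convex and
none of the relevant zeros lies in $B$, the new domain contains $B$. Of the
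finitely many half-lines now removed, only one directed vertically downward
can contain $R$. So, for some real $\xi$, the function
$\zeta\mapsto L(R+e^\zeta)$ is holomorphic and has a bounded imaginary part
on the half-strip $\Re\zeta<\xi$, $-\pi/2<\Im\zeta<3\pi/2$. Its derivative
is therefore bounded for $\Re\zeta\le\xi-1$ and $0\le\Im\zeta\le\pi$.
Integrating this bound gives the estimate for $|F|=e^{\Re L}$.
\end{proof}

\section{Constant exponents}

In this section, all limits of $F$ are taken along $\Omega\cap\C^+$, which is
dense in the closed upper half-plane. If $F$ has a finite limit at every point
of a set $X$, then these limits form a continuous function on $X$. By
Morera's theorem, this function is holomorphic in the interior of $X$, the
removed half-lines included. By the reflection principle, it continues across
any open real interval that borders this interior and on which it is real.
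Conversely, if the germ $f$ extends holomorphically to a domain that is
star-shaped with respect to $s_0$, then the extension agrees with $F$ wherever
both are defined.

\paragraph{The moment property and operator monotonicity.}
A function belongs to $\HH$ if and only if it has a holomorphic extension to
$\C\setminus[1,\infty)$ that is nonnegative on $(-\infty,1)$ and has a
nonnegative imaginary part in $\C^+$; see \cite[Theorem~1]{LP}. By the
observations just made, $f\in\HH$ is therefore equivalent to the following
three conditions:
\begin{itemize}
\item $\Im F\ge0$ on $\Omega\cap\C^+$;
\item $F$ has a finite limit at every point of $\C^+$;
\item $F$ has a limit in $[0,\infty)$ at every point of $(-\infty,1)$.
\end{itemize}
For operator monotonicity, replace the third condition by the existence of a
finite real limit at every point of $(0,\infty)$.

By Lemma~\ref{lem:continuation}, these conditions describe definable sets of
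values of $a$. So part (i) of Theorem~\ref{thm:constant} follows from (A).
If there is no parameter, the conditions are sentences that can be computed
from the expression. So part (ii) follows from (B).

\paragraph{Absolute monotonicity: first reductions.}
Assume Schanuel's conjecture. For $\varrho\ge1$, consider the condition that
$F$ has a finite limit at every point $z$ with $|z|<\varrho$ and $\Im z\ge0$,
the limit being real for real $z$. It holds exactly when $f$ extends
holomorphically to the disk $|z|<\varrho$. The algorithm tests it for
$\varrho=1$ and answers ``no'' if it fails.

Otherwise, $f(s)=\sum_{n\ge0}d_ns^n$, and the radius of convergence
$R\in[1,\infty]$ is the supremum of the $\varrho$ satisfying the condition.
Thus we can write down formulas defining $R$, the function $f$ on its disk of
convergence, and each derivative of $f$. In particular, the sign of each $d_n$
can be determined. In parallel with all that follows, the algorithm searches
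for a negative $d_n$ and answers ``no'' if it finds one.

Suppose that $R=\infty$. By (A), the entire function $f$ is constant or takes
each value finitely often, so that it is a polynomial, by Picard's theorem.
The algorithm finds $n$ with $f^{(n)}\equiv0$ and checks
$d_0,\ldots,d_{n-1}$.

Suppose now that $R<\infty$. For $j\in\N$, put
\begin{equation*}
g_j(s):=(1-s)^jf(Rs)=\sum_{n\ge0}b_{j,n}s^n,
\end{equation*}
and continue $g_j$ into $\C^+$ by means of $F$. Call $N$ a \emph{threshold
for $j$} if the numbers $b_{j,n}$ with $n\ge N$ are all nonnegative or all
nonpositive. A threshold $N$ for $0$ settles the question. Indeed,
$b_{0,n}=d_nR^n$, and it suffices to check the $d_n$ up to and including the
first nonzero one with $n\ge N$.

A threshold $N$ for $j+1$ yields a threshold for $j$, as follows. Since
$b_{j+1,n}=b_{j,n}-b_{j,n-1}$ for $n\ge1$, the sequence $(b_{j,n})_{n\ge N}$
is monotone. By Abel's theorem, its limit is
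\begin{equation*}
\be:=\lim_{s\uparrow1}(1-s)g_j(s)\in[-\infty,\infty],
\end{equation*}
and the sign of $\be$ can be determined by (B). If $\be=0$, then $N$ is a
threshold for $j$. Otherwise, the first $n\ge N$ for which $b_{j,n}$ has the
sign of $\be$ is a threshold for $j$. It remains to find a threshold for
some $j$.

\paragraph{Absolute monotonicity: finding a threshold.}
The algorithm runs through all $j,K,N\in\N$, $\si\in\{-1,1\}$, and rational
$r>1$ until the following two sentences are both true:
\begin{enumerate}
\item[(a)] for some $\kappa\ge0$, the function
$h(s):=\si g_j(s)-\kappa/(1-s)$ has a limit of modulus at most $K$ at every
point of $\{s\colon|s|\le r,\ \Im s\ge0\}$, and the imaginary part of this
limit is zero on $[-r,1]$ and nonnegative on $[1,r]$;
\item[(b)] $\si b_{j,N}r^N\ge2K$.
\end{enumerate}
If (a) holds, then $h$ extends by reflection to the disk $|s|<r$ slit along
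$[1,r)$. As in singularity analysis \cite{FO}, apply Cauchy's formula on the
boundary of the slit disk. This gives
\begin{equation}\label{eq:cauchy}
|\si b_{j,n}r^n-\mu_n|\le K,\quad\text{where}\quad
\mu_n:=\kappa r^n+\frac1\pi\int_1^r\Im h(s)\Big(\frac rs\Big)^n\frac{ds}s.
\end{equation}
The sequence $(\mu_n)$ is nondecreasing. If (b) holds as well, then
$\mu_n\ge\mu_N\ge K$ for all $n\ge N$, and hence $\si b_{j,n}\ge0$. So $N$ is
a threshold for $j$.

We must show that the search ends if $f$ is absolutely monotone and has just
one singular point on the circle $|z|=R$. By Pringsheim's theorem, this point
is $R$. Take $j>J$, with $J$ from Lemma~\ref{lem:growth}. Then, for $r>1$
close enough to $1$, the function $g_j$ has a finite limit at every point of
$\{s\colon|s|\le r,\ \Im s\ge0\}$, and the limit is real on $[-r,1]$. By (A),
after decreasing $r$ we may assume that $\Im g_j$ is everywhere positive,
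everywhere negative, or identically zero on $(1,r]$.

In the first two cases, (a) holds with $\kappa=0$ and suitable $\si$ and $K$,
and $\mu_n\to\infty$. In the third case, $g_j$ is holomorphic at $1$ by
reflection. Thus $f$ has a pole at $R$, of some order $\nu\ge1$. Replace $j$
by $\nu-1$. Then $g_j$ has a simple pole at $1$, so that (a) holds with some
$\kappa>0$ and suitable $\si$ and $K$, and again $\mu_n\to\infty$. In all
cases, \eqref{eq:cauchy} shows that (b) holds for large $N$. Theorem~\ref{thm:constant}
is proved.

\paragraph{Remark.}
A constant $c$ belongs to $\HH$ exactly when $c\ge0$. So any algorithm as in
part (ii) decides whether a constant expression vanishes. The known
algorithms for that problem also rely on Schanuel's conjecture; see
\cite{rich97}.

\section{An encoding lemma}

Fix a recursively enumerable set $W\subseteq\N$. By the theorem of Davis,
Putnam, Robinson, and Matiyasevich \cite{mat}, there is a polynomial $P$ with
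integer coefficients such that
\begin{equation*}
W=\{a\in\N\colon P(a,m_1,\ldots,m_k)=0\text{ for some }m_1,\ldots,m_k\in\Z\}.
\end{equation*}
Let $d\ge1$ be an integer bound on the total degree of $P$, and let $q:=d+2$.
From now on, the constants implied by $O(\cdot)$ depend only on $P$ and $d$.
For complex $\la$ and $y$ and for $j=1,\ldots,k+1$, put
\begin{equation*}
t_j:=y^{q^{j-1}},\qquad u_j:=q\,t_j^{q-1}\,\frac{\sinh(\la t_j)}\la,
\end{equation*}
and then
\begin{equation*}
G_a(\la,y):=y^2\bigl(4P(a,u_1,\ldots,u_k)^2-1\bigr)+\sum_{j=1}^{k+1}u_j^2.
\end{equation*}
The function $G_a$ is entire, and it is even in $\la$.

The use of a sum of squares that can be small only near an integer solution
goes back to Richardson \cite{rich68}, who tests integrality by a second layer
of sines. Here the relation $t_{j+1}=t_j^q$ does that work. The choice of the
integers $N_j$ at the end of the next proof resembles Mills's construction
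\cite{mills}.

\begin{lemma}\label{lem:encoding}
There is a constant $c_1\ge1$ with the following property. If
$a\in\N\setminus W$, then $G_a(i\pi,y)\ge-c_1(1+a)^{2d}$ for all real
$y\ge0$. If $a\in W$, then $\liminf_{y\to\infty}G_a(i\pi,y)=-\infty$.
\end{lemma}

\begin{proof}
For $\la=i\pi$ we have $u_j=U(t_j)$, where $U(t):=q\,t^{q-1}\sin(\pi t)/\pi$.
Suppose that $t\ge1$ and $t=N+\de$, with $N\in\Z$ and $|\de|\le t^{2-q}$. Then
\begin{equation*}
t^q-N^q=q\,t^{q-1}\de+O(t^{q-2}\de^2),\qquad
(-1)^NU(t)=q\,t^{q-1}\de+O(t^{q-1}|\de|^3).
\end{equation*}
Since $q\ge3$, both error terms are $O(t^{2-q})$, and so
\begin{equation}\label{eq:digit}
U(t)=(-1)^N(t^q-N^q)+O(t^{2-q}).
\end{equation}

Let $a\notin W$ and $y\ge1$. If $|u_j|>y$ for some $j$, then
$G_a(i\pi,y)\ge0$. Suppose instead that $|u_j|\le y$ for all $j$. Write
$t_j=N_j+\de_j$, where $N_j$ is an integer nearest to $t_j$. As
$|\sin\pi t_j|\ge2|\de_j|$ and $y\le t_j$, we get
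$|\de_j|\le t_j^{2-q}\le y^{2-q}$ for all $j\le k+1$. For $j\le k$ we have
$t_j^q=N_{j+1}+\de_{j+1}$, and hence, by \eqref{eq:digit},
\begin{equation*}
u_j=m_j+O(y^{2-q}),\quad\text{where}\quad
m_j:=(-1)^{N_j}(N_{j+1}-N_j^q)\in\Z.
\end{equation*}
All the $u_j$ and $m_j$ are $O(y)$. By the mean value theorem,
\begin{equation*}
P(a,u_1,\ldots,u_k)-P(a,m_1,\ldots,m_k)
=O\bigl((1+a)^dy^{d-1}y^{2-q}\bigr)=O\bigl((1+a)^d/y\bigr).
\end{equation*}
Since $P(a,m_1,\ldots,m_k)$ is a nonzero integer, there is a constant
$c_0\ge1$ such that $|P(a,u_1,\ldots,u_k)|\ge1/2$ if $y\ge c_0(1+a)^d$. Thus
$G_a(i\pi,y)\ge0$ for all $y\ge c_0(1+a)^d$. For smaller $y$, use the
obvious bound
\begin{equation}\label{eq:obvious}
G_a(i\pi,y)\ge-y^2,
\end{equation}
which holds for all $a\in\N$ and $y\ge0$. This proves the first claim, with
$c_1:=c_0^2$.

Now let $P(a,m_1,\ldots,m_k)=0$ with integers $m_j$. Take a large integer
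$N_1$, and put
\begin{equation*}
N_{j+1}:=N_j^q+(-1)^{N_j}m_j\quad(j\le k),\qquad
y:=N_{k+1}^{1/q^k},\qquad\de_j:=t_j-N_j.
\end{equation*}
As $N_1\to\infty$, all the $N_j$ and $y$ tend to $\infty$. So we may assume
that $N_j>0$ and $y\ge|m_j|+1$ for all $j$. We have $\de_{k+1}=0$. If
$j\le k$ and $|\de_{j+1}|\le1$, then
\begin{equation*}
|\de_j|\,t_j^{q-1}\le|t_j^q-N_j^q|=|(-1)^{N_j}m_j+\de_{j+1}|\le y\le t_j.
\end{equation*}
By downward induction, $|\de_j|\le t_j^{2-q}$ for all $j$. Now
\eqref{eq:digit} gives $u_j\to m_j$ for $j\le k$ as $N_1\to\infty$, while
$u_{k+1}=0$. Therefore $G_a(i\pi,y)/y^2\to-1$ along these values of $y$.
\end{proof}

\section{Variable exponents}

\paragraph{Transfer to the disk.}
Let $n:=q^k$, $B:=(2d+2)qn$, and $M:=B+n+1$. For $x$ in the open unit disk
$\DD$, put
\begin{equation*}
\la(x):=2\Log\frac{1+x}{1-x},\qquad
\ell(x):=\Log\frac2{1+x^2},\qquad y(x):=\ell(x)^{1/M},
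\end{equation*}
with the principal root. Since $\Re\frac2{1+x^2}>1$ on $\DD$, we have
\begin{equation}\label{eq:ell}
\Re\ell(x)>0,\qquad|\Im\ell(x)|<\frac\pi2,\qquad
|\ell(x)|\le\Big|\frac2{1+x^2}-1\Big|=\frac{|1-x^2|}{|1+x^2|}.
\end{equation}
All three functions are holomorphic on $\DD$. As $x\to\pm i$, the function
$\la(x)$ tends to $\pm i\pi$, while $y(x)$ tends to infinity very slowly and
stays very close to the real axis.

\begin{lemma}\label{lem:transfer}
There is a constant $c_2$ such that, for all $a\in\N$ and $x\in\DD$,
\begin{equation*}
\bigl|G_a(\la(x),y(x))-G_a(i\pi,|y(x)|)\bigr|\le c_2(1+a)^{2d}.
\end{equation*}
\end{lemma}

\begin{proof}
For $\rho\ge1$, consider the bidisk $|\la-i\pi|\le\rho^{-n}$,
$|y-\rho|\le\rho^{-n}$. On it, $|\la|\ge\pi-1$ and
$\la y^\nu=i\pi\rho^\nu+O(1)$ for $\nu=1,\ldots,n$. Hence
$\sinh(\la t_j)/\la=O(1)$ and $u_j=O(\rho^{qn})$. Since $G_a$ is a polynomial
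of degree at most $2d+2$ in $y$ and the $u_j$, it is
$O((1+a)^{2d}\rho^B)$ on the bidisk. By the Schwarz lemma, there we have
\begin{equation}\label{eq:schwarz}
G_a(\la,y)-G_a(i\pi,\rho)
=O\bigl((1+a)^{2d}\rho^{B+n}\max(|\la-i\pi|,|y-\rho|)\bigr).
\end{equation}

Now let $\rho:=|y(x)|$, so that $|\ell(x)|=\rho^M$. Suppose first that $\rho$
is large. By \eqref{eq:ell}, $\arg\ell(x)=O(\rho^{-M})$, whence
$y(x)-\rho=O(\rho^{1-M})$. Also,
$|1+x^2|=2e^{-\Re\ell(x)}=O(e^{-\rho^M})$. So $x$ is within $O(e^{-\rho^M})$
of $i$ or $-i$, and $\pm\la(x)-i\pi=O(\rho^{1-M})$ for one choice of the sign.
Recall that $G_a$ is even in $\la$ and that $1-M=-B-n$. Thus, for some
constant $\rho_0$ and all $\rho\ge\rho_0$, the point $(\pm\la(x),y(x))$ lies in
the bidisk, and \eqref{eq:schwarz} gives the required bound.

Suppose next that $\rho\le\rho_0$. Then $|1+x^2|$ is bounded away from $0$,
and \eqref{eq:ell} gives $y(x)=O(|1-x^2|^{1/M})$. On the other hand,
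$\la(x)=O\bigl(1+\bigl|\ln|1-x^2|\bigr|\bigr)$. So $\la(x)y(x)$ is bounded,
and hence so are all the products $\la t_j$ and all the numbers
$u_j=q\,t_j^q\sinh(\la t_j)/(\la t_j)$. In this case, each of the two terms in
the statement is $O((1+a)^{2d})$.
\end{proof}

Fix an integer $c\ge c_1+c_2+1$ and define a holomorphic function on $\DD$ by
\begin{equation*}
Z_a(x):=c(1+a)^{2d}+G_a(\la(x),y(x)).
\end{equation*}
It has the following three properties.

First, $Z_a\ge1$ on $(-1,1)$ for every $a\in\N$. Indeed, there $\la(x)$ is
real and $0<y(x)<1$, so that this follows from \eqref{eq:obvious} and
Lemma~\ref{lem:transfer}.

Second, if $a\notin W$, then $\Re Z_a\ge1$ on $\DD$, by
Lemmas~\ref{lem:encoding} and~\ref{lem:transfer}.

Third, if $a\in W$, then $Z_a$ has a zero in $\DD$. To see this, take
$x=i\tau$ with $\tau\in[0,1)$. Then $\la(x)=4i\arctan\tau$ is purely
imaginary and $y(x)$ is positive, so that $Z_a(i\tau)$ is real. Moreover,
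$y(i\tau)$ increases continuously to $\infty$ as $\tau\uparrow1$. By the same
two lemmas, $Z_a(i\tau)<0$ for some $\tau$. Since $Z_a(0)\ge1$, the
intermediate value theorem provides a zero.

\paragraph{The four expressions.}
Let $Y_a:=1/Z_a$, and put
\begin{equation*}
\begin{aligned}
S_1(s)&:=\frac1{\sqrt{1-s}}\,Y_a\Big(\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}}\Big),
&\qquad S_2(s)&:=s\,S_1(1-s),\\
S_3(s)&:=\frac1{s^2}\,Y_a\Big(\frac{1-s}{1+s}\Big),
&S_4(s)&:=Y_a(s)+\frac2{1-s}.
\end{aligned}
\end{equation*}
For real $x$ with $0<|x|<1$, the number $Y_a(x)$ is a fixed rational function,
with rational coefficients, of $a$, $\la(x)$, $y(x)$, and the $k+1$ powers
\begin{equation*}
e^{\la t_j}=\Big(\frac{1+x}{1-x}\Big)^{2t_j},\quad\text{where}\quad
t_j=\Big(\ln\frac2{1+x^2}\Big)^{q^{j-1}/M}.
\end{equation*}
So $S_1,\ldots,S_4$, with the base point $s_0=1/2$, are expressions of the
form stated in Theorem~\ref{thm:variable}. By the first property of $Z_a$,
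they are defined for all $a\in\N$ and are positive and analytic on their
intervals.

Suppose that $a\notin W$. Then $Y_a$ has a positive real part on $\DD$ and is
real on $(-1,1)$. By the Herglotz representation, there is a positive measure
$\mu$ on $[0,\pi]$, of total mass $Y_a(0)\le1$, such that
\begin{equation*}
Y_a(x)=\int\frac{1-x^2}{1-2x\cos\theta+x^2}\,\mu(d\theta)
=Y_a(0)+2\sum_{\nu\ge1}x^\nu\int\cos\nu\theta\,\mu(d\theta).
\end{equation*}
No coefficient of this series is less than $-2$, so that $S_4$ is absolutely
monotone. For $x=(1-p)/(1+p)$ and $t=\cos^2(\theta/2)$, the integrand on the
left equals $p/(1-t+tp^2)$. Let $\eta$ be the image of $\mu$ under the map
$\theta\mapsto t$. Then
\begin{gather*}
S_1(s)=\int_{[0,1]}\frac{\eta(dt)}{1-st},\qquad
S_2(s)=\int_{[0,1]}\frac{s\,\eta(dt)}{1-t+ts},\\
S_3(s)=\int_{[0,1]}\frac{\eta(dt)}{s(1-t+ts^2)}.
\end{gather*}
Thus $S_1\in\HH$, and $S_2$ is operator monotone by L\"owner's theorem. For
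$t\in(0,1)$, the last integrand is the Laplace transform of the nonnegative
function $\tau\mapsto(1-\cos\omega\tau)/(1-t)$, where $\omega^2=(1-t)/t$. For
$t=0$ and $t=1$, it is $1/s$ and $1/s^3$. Hence $S_3$ is completely monotone.

Suppose that $a\in W$. The arguments of $Y_a$ in the definitions of
$S_1,\ldots,S_4$ map the domains
\begin{equation*}
\C\setminus[1,\infty),\qquad\C\setminus(-\infty,0],\qquad
\{s\colon\Re s>0\},\qquad\DD,
\end{equation*}
respectively, conformally onto $\DD$. By the third property of $Z_a$, each
$S_i$ is meromorphic in its domain and has a pole there. On the other hand,
each of the properties (1)--(4) implies the existence of a holomorphic
extension to the corresponding domain. For (1) this is clear, for (2) it is
L\"owner's theorem, for (3) it follows from Bernstein's representation of
completely monotone functions as Laplace transforms, and for (4) it follows
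from the convergence of the power series. By the identity theorem, all four
properties fail.

We have shown that (0)--(4) are equivalent. Taking for $W$ a recursively
enumerable set that is not recursive, we obtain the last assertion of
Theorem~\ref{thm:variable}.

\paragraph{Use of AI tools.}
This note, including its proofs, was written by the AI system Claude. No step
relies on a computer calculation.

\begin{thebibliography}{99}

\bibitem{berg}
C.~Berg.
A Pick function related to an inequality for the entropy function.
\emph{JIPAM. J. Inequal. Pure Appl. Math.}, 2(2):Article 26, 2001.

\bibitem{DMM}
R.~Dong, S.~Melczer, and M.~Mezzarobba.
Computing error bounds for asymptotic expansions of regular P-recursive
sequences. arXiv:2212.11742, 2022.

\bibitem{FO}
P.~Flajolet and A.~Odlyzko.
Singularity analysis of generating functions.
\emph{SIAM J. Discrete Math.}, 3:216--240, 1990.

\bibitem{IS}
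A.~Ibrahim and B.~Salvy.
Positivity certificates for linear recurrences.
arXiv:2306.05930, 2023.

\bibitem{KS}
T.~Kaiser and P.~Speissegger.
Analytic continuations of log-exp-analytic germs.
\emph{Trans. Amer. Math. Soc.}, 371:5203--5246, 2019.

\bibitem{lacz}
M.~Laczkovich.
The removal of $\pi$ from some undecidable problems involving elementary
functions.
\emph{Proc. Amer. Math. Soc.}, 131:2235--2240, 2003.

\bibitem{LP}
J.-G. Liu and R.~L. Pego.
On generating functions of Hausdorff moment sequences.
\emph{Trans. Amer. Math. Soc.}, 368:8499--8518, 2016.

\bibitem{mac}
A.~Macintyre.
Turing meets Schanuel.
\emph{Ann. Pure Appl. Logic}, 167:901--938, 2016.

\bibitem{MW}
A.~Macintyre and A.~J. Wilkie.
On the decidability of the real exponential field.
In \emph{Kreiseliana}, pages 441--467. A K Peters, 1996.

\bibitem{mat}
Yu.~V. Matiyasevich.
\emph{Hilbert's Tenth Problem}.
MIT Press, 1993.

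\bibitem{mills}
W.~H. Mills.
A prime-representing function.
\emph{Bull. Amer. Math. Soc.}, 53:604, 1947.

\bibitem{moos}
M.~Moosbrugger.
Positivity is undecidable for polynomial maps.
arXiv:2612.22225, 2026.

\bibitem{OW}
J.~Ouaknine and J.~Worrell.
Positivity problems for low-order linear recurrence sequences.
In \emph{Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}, pages
366--379, 2014.

\bibitem{PS}
Y.~Peterzil and S.~Starchenko.
Expansions of algebraically closed fields in o-minimal structures.
\emph{Selecta Math. (N.S.)}, 7:409--445, 2001.

\bibitem{pin01}
I.~Pinelis.
L'Hospital type rules for oscillation, with applications.
\emph{JIPAM. J. Inequal. Pure Appl. Math.}, 2(3):Article 33, 2001.

\bibitem{pin26}
I.~Pinelis.
Absolute monotonicity of Tops{\o}e's entropy ratio.
arXiv:2611.40367, 2026.

\bibitem{rich68}
D.~Richardson.
Some undecidable problems involving elementary functions of a real variable.
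\emph{J. Symbolic Logic}, 33:514--520, 1968.

\bibitem{rich97}
D.~Richardson.
How to recognize zero.
\emph{J. Symbolic Comput.}, 24:627--645, 1997.

\bibitem{SSV}
R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions: Theory and Applications}.
De Gruyter, second edition, 2012.

\bibitem{topsoe01}
F.~Tops{\o}e.
Bounds for entropy and divergence for distributions over a two-element set.
\emph{JIPAM. J. Inequal. Pure Appl. Math.}, 2(2):Article 25, 2001.

\bibitem{deGraaf}
J.~van~de Graaf.
Why $(4x(1-x))^{3/4}$ approximates the binary entropy so well: a proof of
Tops{\o}e's convexity conjecture.
arXiv:2611.33213, 2026.

\bibitem{vdD}
L.~van~den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{vdDM}
L.~van~den Dries and C.~Miller.
On the real exponential field with restricted analytic functions.
\emph{Israel J. Math.}, 85:19--56, 1994.

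\end{thebibliography}

\end{document}
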